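# RAM: Acceleration with Low-Precision Gradients via Randomly Audited Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients that have been rounded or compressed are accurate only up to a relative error α. Gradient descent tolerates such errors, but momentum methods can accumulate them. For smooth, strongly convex problems with condition number κ, existing analyses retain the accelerated √κ rate when α is polynomially small in κ, and give a linear dependence on κ at fixed precision.

We propose *Randomly Audited Momentum (RAM)*, a randomized method which reaches relative accuracy ε with

$$O\big(\kappa^{1/2+O(\alpha^{1/3})}\log(1/\varepsilon)\big)$$

gradient queries in expectation. The error may be an arbitrary, biased function of the query point. Every randomized method needs exponent at least 1/2 + α/(2π), so the optimal exponent is 1/2 + α^{Θ(1)} as α → 0. In other words, the excess over the accelerated exponent decays exponentially in the number of bits of precision. The upper bound extends to smooth convex objectives.

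## 1 Introduction

Large-scale learning systems rarely work with exact gradients. Floating-point rounding, truncation to the largest coordinates, and inexact inner solvers all introduce errors which scale with the gradient itself. The standard model for this, due to Polyak [1], is as follows. We wish to minimize $f:\mathbb R^n\to\mathbb R$, and may evaluate a map $\tilde g$ such that

$$\|\tilde g(x)-\nabla f(x)\|\le \alpha\|\nabla f(x)\|\quad\text{for all }x. \tag{1}$$

The error need not have mean zero. The exact gradient is never available, which rules out error feedback.

Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $\kappa=L/\mu$. For $\alpha\le1/2$, gradient descent keeps its $O(\kappa\log(1/\varepsilon))$ complexity [1]. For $\alpha=0$, Nesterov's method [2] needs only $O(\sqrt\kappa\log(1/\varepsilon))$ queries. We ask how much of this speedup survives at a *fixed* precision $\alpha>0$.

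**Contributions.** We show that the loss in the exponent is only polynomial in $\alpha$. Our algorithm has exponent $1/2+O(\alpha^{1/3})$, and no algorithm does better than $1/2+\Omega(\alpha)$. The upper bound hides only absolute constants. In particular, it gives the full accelerated rate, with no additional logarithms, when $\alpha=O(1/\log^3\kappa)$. The algorithm uses no function values and performs $O(n)$ arithmetic operations per query.

The difficulty is that momentum averages many gradients. The gradients may largely cancel while their errors do not. Two ideas address this.

The first is a recursive form of acceleration, in which each window of iterations reports an average gradient. A separate accelerated run, the *check*, can correct this average. We track a potential which charges the squared error of the average against its own squared norm.

Checking every window would be far too expensive. The second idea is to perform each check with a small probability $p$, and to scale its correction by $1/p$. In the analysis, every check takes place. The algorithm holds an unbiased estimate of the fully corrected average, and the progress made by each check pays for the variance this introduces.

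**Related Work.** Acceleration with inexact oracles was studied by d'Aspremont [3] and by Devolder, Glineur and Nesterov [4]. Momentum methods under (1) were analyzed numerically in [5] and analytically in [6, 7]. Kornilov et al. [8] retain the accelerated rate for $\alpha=O(\kappa^{-1/2})$. For convex problems with initial distance $D$, the regularized RE-AGM method has complexity $O((\sqrt T+\alpha T)(1+\log T))$, where $T=LD^2/\varepsilon$; see [9, Table 18]. Gaucher, Dieuleveut and Hendrikx [10] ask whether relative errors make acceleration strictly harder than gradient descent.

On the negative side, Vasin and Gasnikov [11] use potential theory and a fixed affine oracle to show that errors of order $1/\ln\kappa$ already degrade the classical convergence factor on quadratics. Our lower bound is of the same kind. We combine it with the standard random rotation argument [12] so that it covers all randomized algorithms. Our main contribution is the upper bound.

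Several ingredients have precedents. Our step inequality is a relative of the inexact proximal criterion of Monteiro and Svaiter [13]. Recursive composition of convergence certificates appears in [14]. Replacing a vector by an unbiased sparse surrogate, and paying only for its variance, is the principle behind stochastic gradient quantization [15] and randomized multilevel estimation [16]. The latter was applied to proximal computations in [17].

## 2 Preliminaries

Throughout, $f$ is convex and $L$-smooth, with a minimizer $x^*$. We write $\Delta(x)=f(x)-f(x^*)$. Problem parameters such as $L,\mu,\alpha$ are known to the algorithm.

**Definition 2.1.** An *α-oracle* for $f$ is any function $\tilde g:\mathbb R^n\to\mathbb R^n$ satisfying (1).

The oracle may be discontinuous, and may be chosen with knowledge of the algorithm, but not of its coins. This covers any deterministic gradient routine or memoryless deterministic compressor satisfying (1). It does not cover errors that depend on the history of queries.

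**The Fenchel Gap.** Let $f^*$ be the convex conjugate of $f$, and let $Q(x,u)=f(x)+f^*(u)-\langle u,x\rangle$. This quantity is nonnegative and convex in $u$. It is finite when $u$ is a convex combination of gradients of $f$. Since $Q(y,u)\ge0$, we have

$$f(y)-f(x)\ge\langle u,y-x\rangle-Q(x,u). \tag{2}$$

**Parameters.** Fix $0<\theta\le1/100$, and assume that $\alpha\le(\theta/20)^3$. Define

$$\lambda=(1-\theta)^2(2-\theta)^2,\qquad q=1-\frac{2-\theta}{\lambda},\qquad k=\left\lceil\log_2\frac{512}{\theta^2}\right\rceil,$$

$$\tau_*=\theta\lambda^{-k},\qquad a=6/\tau_*,\qquad b=\theta/6.$$

Then $3.88\le\lambda\le4$ and $0.48\le q\le0.5$. Moreover, $b/a\ge\theta^24^{-k}/36\ge(\theta^3/6144)^2\ge\alpha^2$.

**The Error Budget.** For a vector $u$ measured with error $e$, let

$$S(u,e)=a\|e\|^2-b\|u\|^2.$$

A single oracle reply has $S\le0$. If $(u,e)=\sum_i\pi_i(u_i,e_i)$ is a convex combination, then

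$$\sum_i\pi_iS(u_i,e_i)=S(u,e)+a\sum_i\pi_i\|e_i-e\|^2-b\sum_i\pi_i\|u_i-u\|^2. \tag{3}$$

## 3 Randomly Audited Momentum (RAM)

This section describes the algorithm and states its guarantees. All proofs are in the appendices.

### 3.1 Steps and Chains

**Steps.** A *step* takes a point $x$, a proposed displacement $d$, and a reference gradient $w$. Together with finitely many independent coins, these determine a new point $x'$, a *reported* gradient $v$, and an *audited* gradient $\bar v$.

To *run* the step is to compute $(x',v)$. To *audit* it afterwards is to compute $\bar v$, which may need more queries. Because the oracle is a function, $\bar v$ is well defined whether or not it is ever computed.

In the analysis, we attach to each step a convex combination $u$ of true gradients and an error vector $e$. Both are functions of the input and the coins. We write

$$r=x'-x-d,\qquad \sigma=v-\bar v,\qquad m=\bar v-u-e,\qquad \zeta=\sigma+m,$$

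$$V=16\|\sigma\|^2+\tfrac a2\|m\|^2.$$

Thus $v=u+e+\zeta$. Since $a\ge32$, we have $V\ge8\|\zeta\|^2$.

**Definition 3.1.** A step has *quality* $(H,\Theta,R,s)$ if $u,e$ can be chosen so that, for every input, $\mathbb E\sigma=\mathbb Em=0$ and $\mathbb E\Phi\le0$, where

$$\begin{aligned}\Phi={}&f(x')-f(x)-\langle u,d\rangle+\langle e-w,r\rangle+\Theta\, Q(x,u)\\&+\frac H2\big(\|v-w\|^2+V\big)+\frac{\|r\|^2}{R}+s\,S(u,e).\end{aligned} \tag{4}$$

An *$h$-step* is a step of quality $(h,\theta,4h/\theta,h)$.

For a fixed input, all these variables take finitely many values, so all expectations exist. One may think of an $h$-step as a substitute for a gradient step of size $h$, even when $h\gg1/L$.

Let $h_j=\lambda^j/(2L)$. The *level-0 step* sets

$$v=\bar v=\tilde g(x+d),\qquad x'=x+d-h_0(v-w).$$

**Lemma 3.2.** *The level-0 step is an $h_0$-step.*

**Chains.** We combine $N$ copies of an $h$-step, with independent coins, using momentum. A chain has a *rate* $\tau$ and a *slack* $\eta$. Let

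$$\beta=1-\tau,\qquad \tilde h=(1-\eta)h,\qquad \omega_i=\beta^{N-i},\qquad W=\sum_{i=1}^N\omega_i.$$

On input $(x,d,w)$, set $x_0=x$ and $P_0=0$. For $i=1,\dots,N$:

1. Let $d_i=d/W-\tau(x_{i-1}-x)-\tilde h\beta P_{i-1}$.
2. Run the step on $(x_{i-1},d_i,w)$, obtaining $(x_i,v_i)$.
3. Let $P_i=\beta P_{i-1}+v_i-w$.

The chain is itself a step, with $x'=x_N$, $v=\sum_i\omega_iv_i/W$ and $\bar v=\sum_i\omega_i\bar v_i/W$.

**Lemma 3.3.** *If $\tau_*\le\tau\le\theta$ and $\theta\le\eta\le1/2$, then the chain has quality*

$$\big((1-\eta)hW^2,\ \ \tau W,\ \ Wh(4/\theta+2/\tau),\ \ Wh\big).$$

We use two kinds of chain. A *pair* has $N=2$ and $\tau=\eta=\theta$. A *long chain* of rate $\tau$ has $N=\lceil1/\tau\rceil$ and $\eta=1/2$, so that $1-\exp(-1)\le\tau W\le1$.

### 3.2 Random Audits

A pair nearly quadruples $H$ at twice the cost, which is the scaling of acceleration. However, it only doubles the weight $s$ of the error budget. A check supplies the missing weight.

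For $j\ge1$, let

$$i(j)=\max(j-k,0),\qquad \tau_j=\theta h_{i(j)}/h_j,\qquad p_j=128\tau_j.$$

Then $\tau_*\le\tau_j\le\theta/\lambda$ and $p_j<1$.

> **The level-$j$ step**, on input $(x,d,w)$.
>
> 1. Run a pair of level-$(j-1)$ steps on $(x,d,w)$. Let $(x',v)$ be its output, and let $\bar v$ denote its audited gradient.
> 2. Define the *check* to be the long chain of level-$i(j)$ steps with rate $\tau_j$, on input $(x,\ (\tau_jW/\theta)\,d,\ \bar v)$. Here $W$ is the total weight of that long chain. Let $\hat v$ denote its reported gradient, and let $c=\hat v-\bar v$.
> 3. Draw $\xi\sim\mathrm{Bernoulli}(p_j)$. If $\xi=1$, compute $c$ by auditing the pair and running the check.
> 4. Return $x'$ and $v^+=v+(\xi/p_j)\,q\,c$.
>
> The audited gradient of this step is $\bar v^+=\bar v+q\,c$.

The pair, the check and $\xi$ use independent coins. Inputs and computed values are stored, so a later audit uses the same coins. Auditing the step means auditing its pair and *running* its check. The check as a whole is never audited, although its steps may trigger their own audits while running.

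**Lemma 3.4.** *For every $j\ge0$, the level-$j$ step is an $h_j$-step.*

**Lemma 3.5.** *Running the level-$j$ step takes at most $400\,\lambda^{j(1/2+2\theta)}$ queries in expectation.*

### 3.3 RAM Guarantees

A *round* at level $j$, from $x$ and with center $z$, runs the long chain of level-$j$ steps with rate $\theta$ on input $(x,\ \theta W(z-x),\ 0)$. RAM is a sequence of rounds with fresh coins, each starting from the output of the previous one.

**Lemma 3.6.** *The output of a round satisfies*

$$\mathbb E\Delta(x')\le \exp(-1)\,\Delta(x)+48\,\theta^2L\lambda^{-j}\|z-x^*\|^2.$$

Combining this with Lemma 3.5 gives our main results.

**Theorem 3.7 (Strongly Convex RAM).** *Let $f$ be $L$-smooth and $\mu$-strongly convex, let $\alpha\le10^{-10}$, and let $0<\varepsilon\le1/2$. Given any α-oracle and any $x_0$, RAM returns $x$ with $\mathbb E\Delta(x)\le\varepsilon\Delta(x_0)$. Its expected number of queries is*

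$$O\big(\kappa^{1/2+40\alpha^{1/3}}\log(1/\varepsilon)\big),$$

*where the implied constant is absolute.*

We have not optimized the constants. For $10^{-10}<\alpha\le1/2$, gradient descent already has exponent $1/2+O(\alpha^{1/3})$.

**Theorem 3.8 (Smooth Convex RAM).** *Let $f$ be convex and $L$-smooth, with $\|x_0-x^*\|\le D$. Let $\alpha\le10^{-10}$ and $0<\varepsilon\le LD^2$. Given any α-oracle, RAM returns $x$ with $\mathbb E\Delta(x)\le\varepsilon$ using $O\big((LD^2/\varepsilon)^{1/2+40\alpha^{1/3}}\big)$ queries in expectation.*

A loss polynomial in $\alpha$ cannot be avoided.

**Theorem 3.9 (Lower Bound).** *Let $0<\alpha<1$, $\kappa\ge4$ and $0<\varepsilon\le(8\kappa)^{-2}$. Suppose a randomized algorithm achieves $\mathbb E\Delta(x)\le\varepsilon\Delta(x_0)$ in every dimension, for every $L$-smooth, $\mu$-strongly convex quadratic and every α-oracle. Then its worst-case expected number of queries is*

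$$\Omega\big(\kappa^{1/2+\alpha/(2\pi)}\log(1/\varepsilon)\big).$$

**Discussion.** By Theorems 3.7 and 3.9, for small $\alpha$ the optimal exponent of $\kappa$ lies in

$$\Big[\tfrac12+\tfrac{\alpha}{2\pi},\ \ \tfrac12+40\alpha^{1/3}\Big].$$

With $\ell$ bits of relative precision, that is, $\alpha=2^{-\ell}$, it is therefore $1/2+2^{-\Theta(\ell)}$.

## 4 Conclusions and Future Work

Random audits let a momentum method work with biased gradients of fixed relative precision, at a cost in the exponent which is polynomially small in the error. Two questions remain. The first is the exact power of $\alpha$, which we have placed between $1/3$ and $1$. The second concerns errors that depend on the query history. Our proof needs a check to have the same outcome whether it is performed now, later, or never, and so it does not apply to such errors.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 3.2

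Let $y=x+d$, $u=\nabla f(y)$ and $e=v-u$. Then $\sigma=m=0$ and $S(u,e)\le0$. Since $Q(x,u)=f(x)-f(y)+\langle u,d\rangle\ge0$ and $\theta\le1$, smoothness gives

$$f(x')-f(x)-\langle u,d\rangle+\theta Q(x,u)\le f(x')-f(y)\le\langle u,r\rangle+\tfrac L2\|r\|^2.$$

Substituting $r=-h_0(v-w)$ and $Lh_0=1/2$, we obtain

$$\Phi\le h_0\|v-w\|^2\big(-1+\tfrac14+\tfrac12+\tfrac\theta4\big)\le0.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.3

Subscript $i$ refers to the $i$th step. Let $u$ and $e$ be the averages of the $u_i$ and the $e_i$ with weights $\omega_i/W$. Then $\sigma$ and $m$ are the corresponding averages of the $\sigma_i$ and the $m_i$. Each $\sigma_i$ and $m_i$ has mean zero given all coins of the earlier steps. Hence

$$\mathbb E\sigma=\mathbb Em=0,\qquad \mathbb E\langle\zeta_i,P_{i-1}\rangle=0,\qquad W^2\,\mathbb EV=\sum_i\omega_i^2\,\mathbb EV_i\le\sum_i\omega_i\,\mathbb EV_i. \tag{5}$$

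Let $F_i=f(x_i)-f(x)$ and $y_i=r_i-\tilde h\beta P_{i-1}$. We have $x_i-x=\beta(x_{i-1}-x)+d/W+y_i$, and therefore $r=\sum_i\omega_iy_i$.

The identity $Q(x_{i-1},u_i)=Q(x,u_i)+F_{i-1}-\langle u_i,x_{i-1}-x\rangle$ and the definition of $d_i$ give

$$\begin{aligned}&F_i-F_{i-1}-\langle u_i,d_i\rangle+\tau Q(x_{i-1},u_i)\\&\qquad=F_i-\beta F_{i-1}-\frac{\langle u_i,d\rangle}W+\tau Q(x,u_i)+\tilde h\beta\langle u_i,P_{i-1}\rangle.\end{aligned}$$

Since $u_i=(v_i-w)-(e_i-w)-\zeta_i$, we also have

$$\tilde h\beta\langle u_i,P_{i-1}\rangle+\langle e_i-w,r_i\rangle=\tilde h\beta\langle v_i-w-\zeta_i,P_{i-1}\rangle+\langle e_i-w,y_i\rangle.$$

In each inequality $\mathbb E\Phi_i\le0$, lower the coefficient of $Q$ from $\theta$ to $\tau$, and sum with weights $\omega_i$. The $F_i$ telescope. By (5) and convexity of $Q(x,\cdot)$,

$$0\ge\mathbb E\big[f(x')-f(x)-\langle u,d\rangle+\tau W\,Q(x,u)+I_1+I_2+I_3\big], \tag{6}$$

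where

$$\begin{aligned}
I_1&=\tilde h\sum_i\omega_i\Big(\beta\langle v_i-w,P_{i-1}\rangle+\tfrac12\|v_i-w\|^2+\tfrac12V_i\Big),\\
I_2&=\sum_i\omega_i\Big(\langle e_i-w,y_i\rangle+\tfrac{\theta}{4h}\|r_i\|^2\Big),\\
I_3&=h\sum_i\omega_i\Big(S(u_i,e_i)+\tfrac\eta2\big(\|v_i-w\|^2+V_i\big)\Big).
\end{aligned}$$

**The Momentum Term.** We have

$$2\beta\langle v_i-w,P_{i-1}\rangle+\|v_i-w\|^2=\|P_i\|^2-\beta\|P_{i-1}\|^2+\tau\beta\|P_{i-1}\|^2.$$

Telescoping, and using $P_N=W(v-w)$ and (5), we get

$$\mathbb EI_1\ge\mathbb E\Big[\frac{\tilde hW^2}2\big(\|v-w\|^2+V\big)+G\Big],\qquad G=\frac{\tilde h\tau\beta}2\sum_i\omega_i\|P_{i-1}\|^2.$$

**The Displacement Term.** Let $R_0=h(4/\theta+2/\tau)$. By Cauchy–Schwarz and $\tilde h\beta\le h$,

$$\|y_i\|^2\le R_0\Big(\frac\theta{4h}\|r_i\|^2+\frac{\tilde h\tau\beta}2\|P_{i-1}\|^2\Big).$$

Centering $e_i$ and $y_i$ at their weighted means $e$ and $r/W$ gives

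$$\begin{aligned}I_2+G&\ge\langle e-w,r\rangle+\frac{\|r\|^2}{WR_0}+\sum_i\omega_i\Big(\langle e_i-e,\,y_i-r/W\rangle+\frac{\|y_i-r/W\|^2}{R_0}\Big)\\&\ge\langle e-w,r\rangle+\frac{\|r\|^2}{WR_0}-\frac{R_0}4\sum_i\omega_i\|e_i-e\|^2.\end{aligned}$$

**The Budget Term.** The mean minimizes the weighted sum of squared distances, so

$$\sum_i\omega_i\|u_i-u\|^2\le\sum_i\omega_i\|u_i-(w-e)\|^2\le3\sum_i\omega_i\big(\|v_i-w\|^2+\|e_i-e\|^2+V_i\big).$$

Since $3b\le\eta/2$, identity (3) yields

$$I_3\ge Wh\,S(u,e)+h(a-3b)\sum_i\omega_i\|e_i-e\|^2.$$

Finally, $R_0\le6h/\tau_*=ah$, so $h(a-3b)\ge R_0/4$. Substituting the three bounds into (6) proves the lemma. ∎

### A.3 Proof of Lemma 3.4

We use induction on $j$, starting from Lemma 3.2. Write $h=h_j$, $\tau=\tau_j$ and $p=p_j$. Plain symbols refer to the pair, hats to the check, and the superscript $+$ to the new step. Set

$$u^+=(1-q)u+q\hat u,\qquad e^+=(1-q)e+q\hat e,\qquad \delta=\hat e-e.$$

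These choices do not depend on $\xi$. They give

$$\sigma^+=\sigma+(\xi/p-1)\,q\,c,\qquad m^+=(1-q)m+q\hat\zeta.$$

Both have mean zero, because $\xi$ is independent of the other coins, and $\hat\zeta$ has mean zero given the coins of the pair.

**The Pair.** By Lemma 3.3 and the definitions of $\lambda$ and $q$, the pair has quality

$$\big(h/(1-\theta),\ \ \theta(2-\theta),\ \ 6(1-q)h/\theta,\ \ (1-q)h\big).$$

Since $6(1-q)\le16/5$, this implies

$$\begin{aligned}0\ge\mathbb E\Big[&f(x')-f(x)-\langle u,d\rangle+\langle e-w,r\rangle+\theta(2-\theta)Q(x,u)\\&+\frac{h\|v-w\|^2}{2(1-\theta)}+\frac h2V+\frac{5\theta}{16h}\|r\|^2+(1-q)h\,S(u,e)\Big].\end{aligned} \tag{7}$$

**The Check.** Condition on the coins of the pair. Let $W$ be the total weight of the check, and let $M=\tau W/\theta=Wh_{i(j)}/h$. By Lemma 3.3, the quality $(H,\Theta,R,s)$ of the check satisfies

$$\frac HM=\frac{hW}2\ge\frac h{4\tau},\qquad \frac\Theta M=\theta,\qquad \frac RM=h\Big(\frac4\theta+\frac2\tau\Big)\le\frac{4h}\tau,\qquad \frac sM=h.$$

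Also $1/M\le2\theta$. The input of the check is $(x,Md,\bar v)$. Apply (2) to its output point $\hat x'=x+Md+\hat r$, using the vector $u$ of the pair. Since $\bar v=u+e+m$,

$$\begin{aligned}&f(\hat x')-f(x)-M\langle\hat u,d\rangle+\langle\hat e-\bar v,\hat r\rangle+\|\hat r\|^2/R\\&\qquad\ge-M\langle\hat u-u,d\rangle-Q(x,u)+\langle\delta-m,\hat r\rangle+\|\hat r\|^2/R\\&\qquad\ge-M\langle\hat u-u,d\rangle-Q(x,u)-\tfrac R2\big(\|\delta\|^2+\|m\|^2\big).\end{aligned}$$

Insert this into $\mathbb E\hat\Phi\le0$, multiply by $q/M$, and remove the conditioning:

$$\begin{aligned}0\ge\mathbb E\Big[&-q\langle\hat u-u,d\rangle+q\theta\, Q(x,\hat u)-2q\theta\, Q(x,u)+qh\,S(\hat u,\hat e)\\&+\frac{qh}{\tau}\Big(\tfrac18\|c\|^2+\|\hat\zeta\|^2-2\|\delta\|^2-2\|m\|^2\Big)\Big].\end{aligned} \tag{8}$$

**Combining the Two.** We compare $\mathbb E\Phi^+$, term by term, with the sum of the right-hand sides of (7) and (8). The function values and the terms in $d$ agree exactly. The other terms are bounded as follows.

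(i) By convexity and $1-q\le2-\theta-2q$,

$$Q(x,u^+)\le(2-\theta-2q)\,Q(x,u)+q\,Q(x,\hat u).$$

(ii) We have $r^+=r$, and since $q\le1/2$,

$$\langle e^+-e,r\rangle=q\langle\delta,r\rangle\le\frac\theta{16h}\|r\|^2+\frac h\theta\|\delta\|^2.$$

(iii) Averaging over $\xi$ and applying Young's inequality,

$$\mathbb E\|v^+-w\|^2\le\frac{\mathbb E\|v-w\|^2}{1-\theta}+q^2\Big(\frac1\theta+\frac1p\Big)\mathbb E\|c\|^2.$$

(iv) The cross terms in $\|\sigma^+\|^2$ and $\|m^+\|^2$ have mean zero, so

$$\mathbb EV^+\le\mathbb E\Big[V+\frac{16q^2}p\|c\|^2-\frac a2q(2-q)\|m\|^2+\frac a2q^2\|\hat\zeta\|^2\Big].$$

(v) We have $\hat u-u=c-\delta+m-\hat\zeta$. By (3) and $q(1-q)\le1/4$,

$$\begin{aligned}S(u^+,e^+)\le{}&(1-q)S(u,e)+qS(\hat u,\hat e)-q(1-q)a\|\delta\|^2\\&+b\big(\|c\|^2+\|\delta\|^2+\|m\|^2+\|\hat\zeta\|^2\big).\end{aligned}$$

Together with (7) and (8), these bounds give

$$\frac\tau h\,\mathbb E\Phi^+\le\mathbb E\big[C_1\|c\|^2+C_2\|\delta\|^2+C_3\|m\|^2+C_4\|\hat\zeta\|^2\big].$$

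Using $\tau/\theta\le0.26$, $\tau/p=1/128$, $a\tau\ge6$ and $b\tau\le0.001$, the coefficients satisfy

$$\begin{aligned}
C_1&=\tfrac{q^2}2\big(\tfrac\tau\theta+\tfrac{17\tau}p\big)+b\tau-\tfrac q8\le0.05+0.001-0.06<0,\\
C_2&=\tfrac\tau\theta+2q+b\tau-q(1-q)a\tau\le1.261-1.49<0,\\
C_3&=2q+b\tau-\tfrac12q(2-q)a\tau\le1.001-1.09<0,\\
C_4&=\tfrac12q^2a\tau+b\tau-q.
\end{aligned}$$

If $j>k$, then $a\tau=6$, so $C_4\le3q^2-q+0.001$. This is not negative, and here we use the check's noise term more carefully. In deriving (8) we used $\hat V\ge8\|\hat\zeta\|^2$. Cauchy–Schwarz gives the stronger bound

$$\hat V\ge\Big(\frac1{16}+\frac2a\Big)^{-1}\|\hat\zeta\|^2\ge15\|\hat\zeta\|^2,$$

because $a\ge6/\theta\ge600$. Thus (8) also holds with $\frac{15}8\|\hat\zeta\|^2$ in place of $\|\hat\zeta\|^2$, and $C_4$ may be replaced by

$$3q^2+b\tau-\tfrac{15}8q\le0.751-0.9<0.$$

If $j\le k$, the check consists of level-0 steps, so $\hat\zeta=0$. In both cases $\mathbb E\Phi^+\le0$. ∎

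### A.4 Proof of Lemma 3.5

We count queries without taking credit for checks that were computed earlier. These counts depend only on the coins. Let $T_j$ be the expected cost of running the level-$j$ step, and let $U_j$ be the expected cost of auditing it afterwards. Then $T_0=1$ and $U_0=0$. Since $\xi$ is independent of the other coins,

$$U_j\le2U_{j-1}+\frac{1.01}{\tau_j}\,T_{i(j)},\qquad T_j\le2T_{j-1}+128\,\tau_jU_j.$$

For $1\le j\le k$, we have $1/\tau_j=\lambda^j/\theta$ and $T_{i(j)}=1$. Summing a geometric series of ratio $2/\lambda$ gives $U_j\le3/\tau_j$. Hence $T_j\le2T_{j-1}+384$, and so $T_j\le400\cdot2^j$.

Let $\Lambda=2(1+\theta)$. We claim that, for $j\ge k$,

$$T_j\le400\,\Lambda^j,\qquad U_j\le\frac{800}{\theta\tau_*}\,\Lambda^{j-k}.$$

The first bound holds for all $j\le k$, and the second holds for $j=k$. For $j>k$, induction gives

$$U_j\le\frac{800}{\theta\tau_*}\Lambda^{j-k}\Big(\frac1{1+\theta}+0.505\,\theta\Big),\qquad T_j\le400\,\Lambda^j\Big(\frac1{1+\theta}+\frac{256}{\theta\Lambda^k}\Big).$$

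Both brackets are at most 1, since $1/(1+\theta)\le1-0.99\,\theta$ and $\Lambda^k\ge512/\theta^2$. This proves the claim. Finally,

$$\frac{\Lambda}{\sqrt\lambda}=\frac{1+\theta}{(1-\theta)(1-\theta/2)}\le \exp(2.6\,\theta)\le\lambda^{2\theta}.\qquad\blacksquare$$

### A.5 Proof of Lemma 3.6

Write $h=h_j$. By Lemma 3.3, the chain has $H=hW^2/2$, $\Theta=\theta W$, $R\le Wha$ and $s=Wh$. Here $1/(2\theta)\le W\le1/\theta\le a$. Therefore

$$\langle e,r\rangle+\frac{\|r\|^2}R+sa\|e\|^2\ge\frac34Wha\|e\|^2\ge\frac H2\|e\|^2.$$

Since $u=v-e-\zeta$ and $b\le W/24$,

$$\frac H2\big(\|v\|^2+V+\|e\|^2\big)-sb\|u\|^2\ge\Big(\frac{hW^2}{12}-Whb\Big)\|u\|^2\ge\frac{h\|u\|^2}{96\,\theta^2}.$$

We have $d=\Theta(z-x)$, so (2) with $y=x^*$ gives

$$\Theta\, Q(x,u)-\langle u,d\rangle\ge\Theta\big(\Delta(x)-\langle u,z-x^*\rangle\big).$$

Substituting these bounds into (4), with $w=0$,

$$\begin{aligned}\Phi&\ge\Delta(x')-(1-\Theta)\Delta(x)-\|u\|\,\|z-x^*\|+\frac{h\|u\|^2}{96\,\theta^2}\\&\ge\Delta(x')-\exp(-1)\,\Delta(x)-\frac{24\,\theta^2}h\|z-x^*\|^2.\end{aligned}$$

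The lemma follows from $\mathbb E\Phi\le0$ and $h=\lambda^j/(2L)$. ∎

### A.6 Proof of Theorems 3.7 and 3.8

For Theorem 3.8, define $\kappa=LD^2/\varepsilon$. In both cases, choose

$$\theta=\max\Big\{20\,\alpha^{1/3},\ \frac1{100(1+\ln\kappa)}\Big\}\le\frac1{100},$$

and let $J\ge0$ be the least integer with $\lambda^J\ge768\,\theta^2\kappa$. Then $\lambda^J\le\max(1,3072\,\theta^2\kappa)\le\kappa$. By Lemma 3.5, the expected cost of a round at level $J$ is

$$O\big(\theta^{-1}\lambda^{J(1/2+2\theta)}\big)=O\big((\theta^{-1}+\sqrt\kappa)\,\kappa^{2\theta}\big)=O\big(\kappa^{1/2+40\alpha^{1/3}}\big). \tag{9}$$

**Strongly Convex Case.** Run rounds at level $J$, each centered at its own starting point. Since $\|x-x^*\|^2\le2\Delta(x)/\mu$, Lemma 3.6 gives

$$\mathbb E\Delta(x')\le\big(\exp(-1)+1/8\big)\Delta(x)\le\Delta(x)/2.$$

Hence $\lceil\log_2(1/\varepsilon)\rceil$ rounds suffice.

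**Convex Case.** Center every round at $x_0$, and let $\varepsilon_j=48\,\theta^2LD^2\lambda^{-j}$. Since $\Delta(x_0)\le LD^2/2$, running $O(\log(1/\theta))$ rounds at level 0 brings the expected error below $3\varepsilon_0$. This costs $O(\theta^{-1}\log(1/\theta))=O(\sqrt\kappa)$ queries.

Next, run two rounds at each level $j=1,\dots,J$. They turn an expected error of at most $3\varepsilon_{j-1}\le12\varepsilon_j$ into one of at most

$$\big(12\exp(-2)+\exp(-1)+1\big)\varepsilon_j\le3\varepsilon_j.$$

At the end, $3\varepsilon_J\le\varepsilon$. The cost bounds grow geometrically in $j$, so their sum is of the order (9). ∎

## B Proof of the Lower Bound

Let $x_0=0$, and let $T$ be the integer part of four times the algorithm's worst-case expected number of queries. Define

$$\nu=\frac{\pi}{2(\pi-\alpha)}\ge\frac12+\frac\alpha{2\pi},\qquad \rho=\frac{\kappa^\nu-1}{\kappa^\nu+1}.$$

**A Polynomial Inequality.** Let $\Omega\subset\mathbb C$ be the closed lens on which $|\arg\frac{z-\mu}{L-z}|\le\alpha$, including its vertices $\mu$ and $L$. The function $\psi(z)=\big(\frac{z-\mu}{z-L}\big)^\nu$ maps the exterior of $\Omega$ conformally onto the right half-plane, with $\psi(\infty)=1$. Thus $\chi=(1-\psi)/(1+\psi)$ satisfies $|\chi|<1$, $\chi(\infty)=0$ and $\chi(0)=\rho$.

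For a polynomial $P$ of degree at most $T$, the maximum principle applied to $P\chi^T$ gives the Bernstein–Walsh inequality

$$\rho^T|P(0)|\le\max_\Omega|P|.$$

In this finite-dimensional normed space of polynomials, the dual unit ball is the convex hull of the unimodular multiples of point evaluations on $\Omega$. Hence there are finitely many $z_l\in\Omega$ and probabilities $\pi_l$ such that, for all such $P$,

$$\rho^{2T}|P(0)|^2\le\sum_l\pi_l|P(z_l)|^2. \tag{10}$$

**The Quadratic.** Let

$$B=\mathrm{diag}(z_l),\qquad A=\mathrm{diag}(|z_l|^2/\mathrm{Re}\,z_l),\qquad y^*=(\sqrt{\pi_l})_l.$$

We regard the underlying complex space as $\mathbb R^K$. The lens lies in the disc with diameter $[\mu,L]$ and in the sector $|\arg z|\le\alpha$. It follows that $\mu I\preceq A\preceq LI$ and $\|(B-A)y\|\le\sin\alpha\,\|Ay\|$ for all $y$.

Let $E_t$ be the real span of $By^*,\dots,B^ty^*$. By (10), $\mathrm{dist}(y^*,E_T)\ge\rho^T$. Moreover, $\dim E_t=t$ for $t\le T$. Otherwise $E_T$ would be invariant under the invertible map $B$, and would contain $y^*$. Choose orthonormal coordinates in which the first $t$ basis vectors span $E_t$, for every $t\le T$.

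Let $U\in\mathbb R^{n\times K}$ have uniformly random orthonormal columns. With $y=U^\top x$, define

$$f(x)=\tfrac12\langle y-y^*,A(y-y^*)\rangle+\tfrac\mu2\|x-Uy\|^2.$$

Its minimizer is the unit vector $x^*=Uy^*$.

**The Oracle.** Fix $\delta=\rho^T(\alpha-\sin\alpha)/(4\kappa)$. Let $t(x)$ be the last index $i$ with $|y_i|>\delta\|x\|/\sqrt K$, or $0$ if there is none. If $t(x)>T$, return the exact gradient. Otherwise, let $\bar y$ be the projection of $y$ onto $E_{t(x)}$, and return

$$\tilde g(x)=UB(\bar y-y^*)+\mu(x-U\bar y).$$

In the latter case, write $X=\|x-x^*\|$. Then $\|y-\bar y\|\le\delta(1+X)$ and $\rho^T\le X+\delta(1+X)$, so

$$X\ge\rho^T/2. \tag{11}$$

In particular, $\|y-\bar y\|\le3\delta\rho^{-T}X$. The error of the reply is

$$U(B-A)(y-y^*)+U(B-\mu I)(\bar y-y).$$

Since $\|\nabla f(x)\|\ge\max(\|A(y-y^*)\|,\mu X)$, its norm is at most $(\sin\alpha+3\kappa\delta\rho^{-T})\|\nabla f(x)\|\le\alpha\|\nabla f(x)\|$. Thus $\tilde g$ is an α-oracle.

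**Progress of the Algorithm.** Consider an auxiliary execution, limited to $T$ queries, in which the $i$th query is answered with $t(x)$ computed from indices below $i$ only. Treat the output, if there is one, as a final point.

In this execution, the $i$th point depends only on the coins and the first $i-1$ columns of $U$. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $n-T$. For large $n$, Chebyshev's inequality and a union bound show that, with probability at least $3/4$, the $i$th point has $t(x)<i$ for every $i$. On this event, the auxiliary execution agrees with the true one.

By Markov's inequality, the algorithm stops within $T$ queries with probability at least $3/4$. So with probability at least $1/2$, over $U$ and the coins, its output satisfies (11), and hence $\Delta(x)\ge\mu\rho^{2T}/8$.

Since $\Delta(x_0)\le L/2$, we conclude that $\varepsilon\ge\rho^{2T}/(8\kappa)$. Finally, $\ln(1/\rho)\le3\kappa^{-\nu}$ and $8\kappa\le\varepsilon^{-1/2}$, which give $T\ge\frac1{12}\kappa^\nu\ln(1/\varepsilon)$. This proves Theorem 3.9. ∎
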